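# Exact multi-material topology optimization without smoothing for generic prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal choice of the diffusion coefficient in a scalar Dirichlet problem in two or three dimensions, where a pointwise "multi-bang" penalty promotes values from a finite list of materials. Without smoothing or perimeter terms, such problems need not have a solution. We show that this obstruction disappears for a residual set of continuous, spatially varying material prices that increase with the conductivity. For each such price, the problem is solvable for *every* square integrable source and *every* objective with Lipschitz derivative on $L^2$. All global minimizers, including those of the relaxation by composites, consist of pure materials. The prices can be taken uniformly close to the standard constant ones, so that the penalty remains convex. Solutions of the smoothed problems then converge strongly along subsequences as the smoothing is removed. An example shows that no convex penalty with smooth prices is exact in this sense.

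## 1 Introduction

We consider the distribution of $d\ge2$ isotropic materials with conductivities $0<u_1<\dots<u_d$ in a bounded Lipschitz domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$. Placing material $i$ at $x$ costs $g_i(x)$. Let $\tilde g(x,\cdot)$ be the piecewise affine interpolant of the points $(u_i,g_i(x))$, and set
$$\mathcal G(u)=\int_\Omega\tilde g(x,u(x))\,dx .$$
For $g_i=\frac\alpha2u_i^2$, this is the convex multi-bang penalty of Clason and Kunisch [10, 11]. The design problem is
$$\min_{u\in U}\ j(y)+\mathcal G(u)\quad\text{subject to}\quad-\nabla\cdot(u\nabla y)=f,\quad y\in H^1_0(\Omega),\tag{1.1}$$
where $U=\{u\in L^2(\Omega):u_1\le u\le u_d\}$. Typical objectives are the tracking term $j(y)=\frac12\|y-z\|_{L^2}^2$ and the compliance $j(y)=\int_\Omega fy\,dx$.

Ideally, the penalty is *exact*: whatever the data, (1.1) has a solution, and every solution takes only the values $u_1,\dots,u_d$. Murat's examples [19] stand in the way, since minimizing sequences can form ever finer laminates. For this reason, the coefficient is replaced in [11] by a local average. This restores existence, but the coefficient in the state equation is then no longer discrete. That paper closes by asking for other functionals that keep the multi-bang property.

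Our aim is to show that exact penalties exist arbitrarily close to the one in [11], with no smoothing at all. Among the continuous prices with $g_1<\dots<g_d$, those that are exact simultaneously for all $f\in L^2(\Omega)$ and all $j$ with Lipschitz derivative on $L^2(\Omega)$ form a residual set (Theorem 4.3). No restriction is placed on the contrast, the number of materials, or the size of the data.

We briefly place this result among earlier ones. Existence is usually obtained by admitting composites [2, 8, 20], by penalizing perimeter or total variation [3, 9], or by filtering [5]. A convex pointwise cost does not suffice in general; see [6] for a recent counterexample. For energy functionals, classical solutions are known in special configurations [16], and their existence can force strong symmetry [7]. If the control is a potential, the bang-bang property holds under monotonicity assumptions [13]. For linear state mappings, the targets admitting multi-bang solutions are dense [12].

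Generic existence theorems also have a long history; see [17], and [22] for generic targets in gradient tracking. In results of this type, the exceptional perturbations depend on the remaining data, so they do not yield a penalty that can be fixed before the data are known. The order of the quantifiers is thus the main point here. The prices are chosen first, and the data, which determine the direction of lamination, may then be adapted to them.

The proof has two parts. By a category argument in the manner of Fort [14], at a generic price every minimizer persists in the strong topology under small changes of price, if the data may be adjusted. We then show that a composite cannot persist in this way. Its volume fractions can be modulated at almost no cost in directions close to the lamination normal, so they respond strongly to a small price oscillation in such a direction. The perturbation must contain a suitable direction for every normal that can occur. In the plane, a finite sum of plane waves does this. In three dimensions we use a random cascade of waves on separated scales.

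Several tools are borrowed. Writing a non-self-adjoint objective as a difference of two energies is a device from [8], and our estimates for oscillations are in the spirit of H-measures [21]. The use of weak disorder recalls the rounding of phase transitions by random fields [1].

Section 2 introduces the relaxed problem and proves generic stability. Section 3 compares a design locally with a laminate. Exactness is proved in Section 4, and Section 5 shows that it fails for smooth prices.

## 2 Existence and optimality conditions

We assume throughout that

- **(A1)** $g\in\mathcal P:=\{g\in C(\overline\Omega;\mathbb R^d):g_1<\dots<g_d\text{ on }\overline\Omega\}$;
- **(A2)** $f\in L^2(\Omega)$, and $j:L^2(\Omega)\to\mathbb R$ is Fréchet differentiable with Lipschitz derivative.

The set $\mathcal P$ is open for the supremum norm and hence a Baire space. We normalize $j(0)=0$. For $M\in\mathbb N$, let $\mathcal D_M$ be the set of data $D=(f,j)$ for which $\|f\|_{L^2}$, $\|j'(0)\|_{L^2}$ and the Lipschitz constant of $j'$ are at most $M$. We write $D_n\to D$ if $f_n\rightharpoonup f$, $j_n(y)\to j(y)$ and $j_n'(y)\rightharpoonup j'(y)$ for all $y$. A diagonal argument on a countable dense subset of $L^2(\Omega)$ shows that $\mathcal D_M$ is sequentially compact.

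For $\theta$ in the simplex with vertices $e_1,\dots,e_d\in\mathbb R^d$, put
$$a(\theta)=\sum_i\theta_iu_i,\qquad b(\theta)=\sum_i\theta_i/u_i .$$
A *design* is a measurable pair $S=(\theta,A)$ of volume fractions and symmetric matrices satisfying
$$b(\theta)^{-1}I\le A\le a(\theta)I\quad\text{almost everywhere}.\tag{2.1}$$
This constraint is convex. The *mixed set* of $S$ is the set where $\theta$ is not a vertex. Where $\theta=e_i$, we have $A=u_iI$. We denote by $y_A[F]\in H^1_0(\Omega)$ the solution of $-\nabla\cdot(A\nabla y)=F$, and we use two standard facts.

First, the set $\mathcal S$ of designs is compact and metrizable for weak-$*$ convergence of $\theta$ and H-convergence of $A$. The latter means that $y_{A_n}[F_n]\rightharpoonup y_A[F]$ in $H_0^1$, with weak $L^2$ convergence of the fluxes, whenever $F_n\to F$ in $H^{-1}$. The constraint (2.1) is preserved because the H-limit lies between $(\lim A_n^{-1})^{-1}$ and $\lim A_n$, where the limits are weak-$*$; see [20] and [2, Chapter 1].

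Second, by Meyers' estimate [15, 18], there are $p>2$ and $C$ such that for all designs
$$\|\nabla y_A[F]\|_{L^p}\le C\|F\|_{L^2}.\tag{2.2}$$

The relaxed problem is
$$\min_{S\in\mathcal S}\ J_{g,D}(S):=j(y_A[f])+\int_\Omega g\cdot\theta\,dx.\tag{2.3}$$
Minimizers are always understood to be global. Problem (2.3) contains (1.1): if $\theta(u)$ represents $u$ as a convex combination of two adjacent $u_i$, then $(\theta(u),uI)$ is a design with the same state and cost as $u$.

With the state $y=y_A[f]$ and the adjoint state $w=y_A[j'(y)]$, we define the *fields* of a design by
$$X=(\theta,\xi,\eta,\sigma,\tau):=(\theta,\nabla y,\nabla w,A\nabla y,A\nabla w),\qquad W:=(\theta,\xi,\eta).$$

**Proposition 2.1.** *If $g^n\to g$, $D_n\to D$ in $\mathcal D_M$ and $S_n\to S$, then $X_n\rightharpoonup X$ in $L^2$ and $J_{g^n,D_n}(S_n)\to J_{g,D}(S)$. In particular, (2.3) has a minimizer, and limits of minimizers are minimizers.*

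*Proof.* Since $f_n\to f$ in $H^{-1}$, the states and their fluxes converge weakly, and $y_n\to y$ in $L^2$. Hence $j_n(y_n)\to j(y)$ and $j_n'(y_n)\rightharpoonup j'(y)$ in $L^2$. The last convergence is strong in $H^{-1}$, so the adjoint fields converge weakly too. The remaining claims follow from compactness of $\mathcal S$ and comparison with a fixed design. ∎

We need only the following part of the optimality conditions. Here $|\xi\wedge\eta|^2=|\xi|^2|\eta|^2-(\xi\cdot\eta)^2$.

**Proposition 2.2.** *At almost every point of the mixed set of a minimizer, $\xi\cdot\eta>-|\xi||\eta|$; in particular, $\xi\ne0$ and $\eta\neq0$. If also $\xi\wedge\eta=0$ at such a point, then $\xi,\eta,\sigma,\tau$ are all parallel.*

*Proof.* Differentiating $J_{g,D}$ along segments in $\mathcal S$ and localizing shows that, almost everywhere, $(\theta,A)$ maximizes $\hat A\xi\cdot\eta-g\cdot\hat\theta$ over all $(\hat\theta,\hat A)$ satisfying (2.1). If $\xi\cdot\eta=-|\xi||\eta|$, then $\hat A\xi\cdot\eta\le u_1\xi\cdot\eta$ for all of these, and (A1) forces $\theta=e_1$. If $\eta$ is a positive multiple of $\xi$, maximality with $\theta$ fixed gives $A\xi=a(\theta)\xi$. ∎

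Let $\mathcal X_M(g)\subset L^2(\Omega;\mathbb R^{d+4N})$ be the set of fields of all minimizers of (2.3) for all $D\in\mathcal D_M$.

**Proposition 2.3.** *There is a residual set $\mathcal R\subset\mathcal P$ such that for all $g\in\mathcal R$, $M\in\mathbb N$ and $X\in\mathcal X_M(g)$,*
$$\operatorname{dist}_{L^2}(X,\mathcal X_M(\hat g))\to0\quad\text{as }\hat g\to g\text{ in }\mathcal P.\tag{2.4}$$

*Proof.* For fixed $Z\in L^2$, the function $g\mapsto\operatorname{dist}(Z,\mathcal X_M(g))$ is lower semicontinuous, by compactness, Proposition 2.1 and weak lower semicontinuity of the norm. It is therefore continuous at each point of a residual set. Intersect these sets over all $M$ and all $Z$ in a countable dense set. Since the distance is $1$-Lipschitz in $Z$, continuity then holds for every $Z$, and in particular for $Z=X$. ∎

## 3 Local comparison with laminates

We write $\langle\cdot\rangle_Q$, or a bar, for the mean over a cube $Q\subset\Omega$. Fix $M$ and a reference value $X^0$ of the fields with $\xi^0\ne0$, $\eta^0\neq0$, and $\theta^0_i,\theta^0_{i'}>0$ for some $i<i'$. We consider cubes on which the fields of a design satisfy
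$$\langle|W-W^0|^2\rangle_Q\le\delta_0^2.\tag{3.1}$$
Then $\bar\sigma=\bar A\xi^0+O(\delta_0)$ and $\bar\tau=\bar A\eta^0+O(\delta_0)$. We can thus fix small $\delta_0,s_0>0$ such that (3.1) implies
$$\bar\theta_i,\bar\theta_{i'}\ge s_0,\qquad\bar\sigma\cdot\bar\xi\ge c,\qquad\bar\tau\cdot\bar\eta\ge c,\qquad\langle|X|^2\rangle_Q\le C .$$
In this section, $c,C>0$ depend only on $\Omega$, the materials, $M$, $X^0$ and $\delta_0$.

The equation $(\lambda\bar\sigma+\bar\tau)\cdot(\lambda\bar\xi-\bar\eta)=0$ has exactly one positive root $\lambda$. We set
$$q=\frac{\lambda\sigma+\tau}{2\sqrt\lambda},\qquad E=\frac{\lambda\xi-\eta}{2\sqrt\lambda},\qquad P=\frac{\bar q}{a(\bar\theta)},\qquad R=\frac{\bar E}{b(\bar\theta)}.\tag{3.2}$$
Then $P\cdot R=0$. Moreover, $\lambda,P,R$ depend continuously on $\bar X$, and $\lambda,\lambda^{-1},|P|,|R|\le C$.

The next lemma bounds the cost of replacing a design on $Q$ by a plane wave of volume fractions. It does not assume optimality.

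**Lemma 3.1.** *Let $S_n$ be designs with data $D_n\in\mathcal D_M$ whose fields satisfy (3.1) on a fixed cube $Q$, and let $X_n\rightharpoonup X$. Define $\lambda,P,R$ from $\bar X$, define $q_n,E_n$ with this $\lambda$, and put*
$$\Delta_n=\big\langle|q_n-a(\theta_n)P|^2+|E_n-b(\theta_n)R|^2\big\rangle_Q .$$
*Let $|s|\le s_0$, let $L_n\to\infty$, and let $m_n\to m$ be unit vectors. Then there are designs $\hat S_n$, equal to $S_n$ outside $Q$, with*
$$\hat\theta_n=\bar\theta+s\sin(L_nm_n\cdot x)(e_{i'}-e_i)\quad\text{on }Q,$$
*whose states satisfy, with $c_0=\min\{u_1,1/u_d\}$,*
$$\limsup_{n\to\infty}\Big(\frac{j_n(\hat y_n)-j_n(y_n)}{|Q|}+c_0\Delta_n\Big)\le C\Big(s^2|P\cdot m|^2+s^2|R\wedge m|^2+\langle|X-\bar X|^2\rangle_Q+|Q|^{1-2/p}\Big).$$

*Proof.* Write $a_n=a(\theta_n)$ and $\hat a_n=a(\hat\theta_n)$, and likewise for $b$. On $Q$, let $\hat A_n$ act as $1/\hat b_n$ on the span of $R$ and as $\hat a_n$ on its orthogonal complement. Then (2.1) holds, $\hat A_nP=\hat a_nP$, and $\hat A_nR=R/\hat b_n$.

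With $h_n=j_n'(y_n)$, we have
$$j_n(\hat y_n)-j_n(y_n)\le(h_n,\hat y_n-y_n)+\tfrac M2\|\hat y_n-y_n\|_{L^2}^2 .$$
For $\phi=y_{\hat A_n}[\hat y_n-y_n]$, it holds that $\|\hat y_n-y_n\|^2_{L^2}=\int_Q(A_n-\hat A_n)\xi_n\cdot\nabla\phi$. Hölder's inequality and (2.2) thus give
$$\|\hat y_n-y_n\|_{L^2}^2\le C|Q|^{1-2/p}\int_Q|\xi_n|^2\le C|Q|^{2-2/p}.$$

It remains to bound the linear term. Let $F_n^\pm=(\lambda f_n\pm h_n)/(2\sqrt\lambda)$. For every coefficient $A$, symmetry gives
$$(h_n,y_A[f_n])=(F_n^+,y_A[F_n^+])-(F_n^-,y_A[F_n^-]).$$
We apply the complementary energy principle to the first term and Dirichlet's principle to the second. Whenever $\nabla\cdot(\hat q_n-q_n)=0$ and $\hat E_n-E_n=\nabla\varphi_n$ with $\varphi_n\in H^1_0(\Omega)$, this yields
$$(h_n,\hat y_n-y_n)\le\int_\Omega\big(\hat A_n^{-1}\hat q_n\cdot\hat q_n+\hat A_n\hat E_n\cdot\hat E_n-A_n^{-1}q_n\cdot q_n-A_nE_n\cdot E_n\big)-2(F_n^-,\varphi_n).\tag{3.3}$$

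To construct such fields, let $q,E$ be the weak limits of $q_n,E_n$, and consider on $Q$
$$Y_n=q-q_n+(\hat a_n-a(\bar\theta))\big(P-(P\cdot m_n)m_n\big),\qquad Z_n=E-E_n+(\hat b_n-b(\bar\theta))(R\cdot m_n)m_n .$$
Both are bounded in $L^p$ and tend weakly to zero. The plane wave in $Y_n$ is divergence-free and the one in $Z_n$ is a gradient. Hence $\nabla\cdot Y_n\rightharpoonup0$ in $L^2(Q)$, and $Z_n=\nabla v_n$ with $v_n\to0$ in $L^2(Q)$.

For a cutoff $\zeta\in C_c^\infty(Q;[0,1])$, it follows that $\nabla\cdot(\zeta Y_n)\to0$ in $H^{-1}(\Omega)$ and $\nabla(\zeta v_n)-\zeta Z_n\to0$ in $L^2$. By the $L^p$ bound, replacing $\zeta$ by $1_Q$ causes an $L^2$ error that vanishes as $\zeta\to1_Q$, uniformly in $n$. A diagonal argument therefore gives admissible fields with
$$\hat q_n=q_n+1_QY_n+o(1),\qquad\hat E_n=E_n+1_QZ_n+o(1),\qquad\varphi_n=o(1)\qquad\text{in }L^2(\Omega).$$

Up to $o(1)$, only $Q$ contributes to (3.3). There we have
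$$\begin{aligned}\hat A_n^{-1}\hat q_n\cdot\hat q_n&\le2P\cdot\hat q_n-\hat a_n|P|^2+C|\hat q_n-\hat a_nP|^2,\\ A_n^{-1}q_n\cdot q_n\ge|q_n|^2/a_n&\ge2P\cdot q_n-a_n|P|^2+c_0|q_n-a_nP|^2 .\end{aligned}$$
The same inequalities hold with $(A^{-1},q,a,P)$ replaced by $(A,E,b,R)$. After integration over $Q$, the affine terms cancel in the limit. Finally, up to $o(1)$,
$$\begin{aligned}\hat q_n-\hat a_nP&=q-\bar q-(\hat a_n-a(\bar\theta))(P\cdot m)m,\\ \hat E_n-\hat b_nR&=E-\bar E-(\hat b_n-b(\bar\theta))\big(R-(R\cdot m)m\big),\end{aligned}$$
which gives the claim. ∎

## 4 Exactness of the penalty

### 4.1 Non-parallel gradients in three dimensions

If $R\neq0$, Lemma 3.1 provides cheap waves only for $m$ close to $\pm R/|R|$. In three dimensions, a price wave of amplitude $\varepsilon$ with random direction is sufficiently well aligned with probability of order $\varepsilon$. We therefore superpose waves whose amplitudes have a large sum, but decay fast enough that finer waves do not undo the effect of coarser ones.

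**Proposition 4.1.** *Let $N=3$ and $g\in\mathcal R$. For all data satisfying (A2), every minimizer of (2.3) has $\xi\wedge\eta=0$ almost everywhere on its mixed set.*

*Proof.* Suppose that this fails for $X^*\in\mathcal X_M(g)$, with states $y^*,w^*$ and sources $f^*=-\nabla\cdot\sigma^*$, $h^*=-\nabla\cdot\tau^*$. Let $X^0$ be the value of $X^*$ at an $L^2$-Lebesgue point in the mixed set with $\xi^0\wedge\eta^0\ne0$. Decrease $\delta_0$ so that (3.1) implies $|\bar\xi\wedge\bar\eta|\ge c$ and hence $|R|\ge c$. Fix a cube $B\Subset\Omega$ with $\langle|W^*-W^0|^2\rangle_B\le\delta_0^2/16$.

Below, $c$ and $C$ may depend on these choices, but not on the following parameters. Choose $\vartheta,\delta\in(0,1)$ small, then $\Lambda$ large, then $k_0$ large. Put
$$\varepsilon_k=\frac{\vartheta^2}{k\log k}.$$
Let $K$ be the first index with $\sum_{k=k_0}^K\varepsilon_k>\Lambda$, and let $\mu=\varepsilon_K^2$. Since $\vartheta^2(\log\log K-\log\log k_0)\le\Lambda$, the number $1/\mu$ grows at most polynomially in $k_0$. Finally, choose lengths
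$$r_{k_0}\gg L_{k_0}^{-1}\gg r_{k_0+1}\gg\dots\gg L_K^{-1}\gg r_{K+1},$$
each sufficiently small in terms of all earlier choices, such that $B$ has nested partitions $\mathcal Q_k$ into cubes of side $r_k$.

For $Q\in\mathcal Q_k$, $k_0\le k\le K$, let $m_Q$ be independent and uniformly distributed unit vectors, collected in $\omega$. Let $\chi_Q\in C_c^\infty(Q;[0,1])$ be a rescaled copy of a fixed cutoff with mean at least $\frac12$. Define
$$\psi_Q(x)=\chi_Q(x)\sin(L_km_Q\cdot x),\qquad\kappa=\sum_{k=k_0}^K\varepsilon_k\sum_{Q\in\mathcal Q_k}\psi_Q .$$
We write $\kappa_{<k}$ and $\kappa_{>k}$ for the sums over the coarser and the finer levels.

*Step 1: Reduction to fixed data.* Define the lower semicontinuous functional
$$\Pi(S)=\|\theta-\theta^*\|_{L^2}^2+\|\nabla(y_A[f^*]-y^*)\|_{L^2}^2+\|\nabla(y_A[h^*]-w^*)\|_{L^2}^2$$
and the number $[D]=\|f-f^*\|_{H^{-1}}+\|j'(y^*)-h^*\|_{H^{-1}}$. For any design and any $D\in\mathcal D_M$, energy estimates and the Lipschitz bound on $j'$ give
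$$[D]+\Pi(S)^{1/2}\le C\|X-X^*\|_{L^2},\qquad\|W-W^*\|_{L^2}\le C\big([D]+\Pi(S)^{1/2}\big).\tag{4.1}$$

Furthermore, there is $\varpi_S\ge0$ with $\|\varpi_S\|_{L^1}\le C$ such that
$$\Pi(\hat S)-\Pi(S)\le\int_Q\varpi_S\quad\text{whenever }\hat S=S\text{ outside }Q.\tag{4.2}$$
Indeed, let $v=y_A[f^*]$, $\hat v=y_{\hat A}[f^*]$ and $\phi=y_A[-\Delta(v-y^*)]$. Then $\|\nabla(\hat v-v)\|_{L^2}\le C\|\nabla v\|_{L^2(Q)}$ and
$$\int_\Omega\nabla(v-y^*)\cdot\nabla(\hat v-v)=\int_Q(A-\hat A)\nabla\hat v\cdot\nabla\phi .$$
So the second term of $\Pi$ increases by at most $C\int_Q(|\nabla v|^2+|\nabla\phi|^2)$. The third term is treated in the same way, and the first increases by at most $2|Q|$.

Let $\kappa^\flat$ be $\kappa$ truncated at $\pm k_0^{-1/4}$. At each point, $\kappa$ is a sum of independent symmetric variables bounded by $\varepsilon_k$, and $\sum\varepsilon_k^2\le1/k_0$. For large $k_0$, Hoeffding's inequality [4] yields
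$$\mathbb E\|\kappa-\kappa^\flat\|_{L^1}\le2(\Lambda+1)|B|\,e^{-\sqrt{k_0}/2}\le\mu\delta^2.\tag{4.3}$$
The prices $g_i+\kappa^\flat/u_i$ tend uniformly to $g_i$ as $k_0\to\infty$. By (2.4), for large $k_0$, every choice of lengths and every $\omega$, they admit data in $\mathcal D_M$ and a minimizer with $\|X-X^*\|_{L^2}\le\delta$. By (4.1), these satisfy $[D]\le C\delta$ and $\Pi\le C\delta^2$.

By Proposition 2.1, the functions $S\mapsto j(y_A[f])$ with $D\in\mathcal D_M$ form a compact subset of $C(\mathcal S)$. Choose a finite set $\mathcal N$ of data with $[D]\le C\delta$ that approximates all such data to within $\mu\delta^2$ in $C(\mathcal S)$. This set does not depend on the lengths. For $D\in\mathcal N$, let
$$J^\omega_D(S)=J_{g,D}(S)+\int_\Omega\kappa\,b(\theta),\qquad\Gamma_D(\omega)=\min(J_D^\omega+\mu\Pi)-\min J_D^\omega .$$
Inserting the minimizer just found and using (4.3), we obtain $\mathbb E\min_{D\in\mathcal N}\Gamma_D\le C\mu\delta^2$.

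Changing all directions inside one cube of $\mathcal Q_{k_0}$ changes $\Gamma_D$ by at most $C(\Lambda+1)r_{k_0}^3$. By the Efron–Stein inequality [4], $\operatorname{Var}\Gamma_D\le C(\Lambda+1)^2r_{k_0}^3$. For small $r_{k_0}$, there is hence a single $D\in\mathcal N$ with $\mathbb E\,\Gamma_D\le C\mu\delta^2$.

Fix this $D$, and let $S(\omega)$ minimize $\mathcal J_\omega:=J^\omega_D+\mu\Pi$. The set of minimizers has closed graph in $\omega$, so the choice can be made measurably. From now on, $X$ denotes the fields of $S(\omega)$. We have $\mu\Pi(S(\omega))\le\Gamma_D(\omega)$. For small $\delta$, (4.1) thus gives
$$\mathbb E\langle|W-W^0|^2\rangle_B\le\delta_0^2/4.\tag{4.4}$$

*Step 2: The finer levels.* For $Q\in\mathcal Q_k$, let
$$T_Q=\sup_{|\nu|=1}\ \inf_\Psi\ \big\langle|\Psi|^2+|\kappa_{>k}-\Psi\cdot\nu|\big\rangle_Q,$$
where $\Psi\in C_c^\infty(Q;\mathbb R^3)$ is divergence-free. We claim that
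$$\mathbb E\,T_Q\le C\vartheta^2\varepsilon_k.\tag{4.5}$$

Fix $\nu$, and consider $Q'\in\mathcal Q_l$ with $l>k$, $Q'\subset Q$ and direction $m$. If $|m\wedge\nu|^2<\varepsilon_l$, set $\Psi_{Q'}=0$. Otherwise, set
$$e=\frac{\nu-(\nu\cdot m)m}{|m\wedge\nu|^2},\qquad H=-\frac{\varepsilon_l}{L_l}\chi_{Q'}\cos(L_lm\cdot x),\qquad\Psi_{Q'}=e\,\partial_mH-m\,\partial_eH .$$
This field is divergence-free and equals $\varepsilon_l\psi_{Q'}e+O((L_lr_l)^{-1})$, where $e\cdot\nu=1$ and $|e|=|m\wedge\nu|^{-1}$. The fields $\Psi_{Q'}$ are independent, and they are centered because they are odd in $m$. Also,
$$\mathbb P(|m\wedge\nu|^2\le t)=1-\sqrt{1-t}\in[t/2,t]\qquad(0\le t\le1).\tag{4.6}$$
Let $\Psi$ be their sum. If all $L_lr_l$ are large, we obtain
$$\mathbb E\big\langle|\Psi|^2+|\kappa_{>k}-\Psi\cdot\nu|\big\rangle_Q\le C\sum_{l>k}\varepsilon_l^2\log\frac1{\varepsilon_l}\le C\sum_{l>k}\frac{\vartheta^4}{l^2\log l}\le C\vartheta^2\varepsilon_k .$$

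Since $|\Psi|\le CK$, restricting $\nu$ to a finite set independent of the lengths causes an error of at most $\vartheta^2\varepsilon_k$. For each $\nu$ in this set, the mean over $Q$ is an average of $(r_k/r_{k+1})^3$ independent variables bounded by $CK^2$. Its variance tends to zero with $r_{k+1}/r_k$, and (4.5) follows.

*Step 3: Changing one direction.* Let $X_{k+1}$ be the piecewise mean of $X$ on $\mathcal Q_{k+1}$. For $Q\in\mathcal Q_k$, put $v_Q=\langle|X_{k+1}-\langle X\rangle_Q|^2\rangle_Q$. Call $Q$ *good* for $\omega$ if (3.1) holds and
$$v_Q+T_Q+\mu\langle\varpi_{S(\omega)}\rangle_Q\le\vartheta\varepsilon_k.\tag{4.7}$$
In this case, let $\nu=R/|R|$ with $R$ from (3.2). Let $\omega'$ arise from $\omega$ by replacing $m_Q$ with $m'$. We claim that for some constant $c_1>0$,
$$Q\text{ good for }\omega\quad\text{and}\quad|m'\wedge\nu|^2\le\vartheta\varepsilon_k\qquad\Longrightarrow\qquad v_Q(\omega')\ge c_1.\tag{4.8}$$

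Take $r_k$ so small that $|Q|^{1-2/p}$ and the oscillations of $g$ and $\kappa_{<k}$ on $Q$ are at most $\vartheta\varepsilon_k$. It suffices to bound $\liminf v_Q(\omega')$ below by a positive constant along every sequence of configurations that satisfy the hypotheses of (4.8) with $Q$ fixed, $L_k\to\infty$ and $L_kr_{k+1}\to0$. The data, the directions and the finer lengths may vary along the sequence. We suppress its index and assume that the fields converge weakly and that $m'$ converges.

The piecewise means $X_{k+1}$ have the same weak limit as the fields. Hence the variance of this limit on $Q$ is at most $\vartheta\varepsilon_k$. Let $\hat S$ be given by Lemma 3.1 for $S=S(\omega)$, $s=s_0$, the wave number $L_k$ and the direction $m'$. Write $b,\hat b,b'$ for the values of $b(\cdot)$ in $S,\hat S,S(\omega')$, and $\psi,\psi'$ for the two versions of $\psi_Q$. Minimality of both $S(\omega)$ and $S(\omega')$ gives
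$$\mathcal J_\omega(S)+\varepsilon_k\int_Q(\psi'-\psi)b'\le\mathcal J_{\omega'}(S(\omega'))\le\mathcal J_{\omega'}(\hat S).$$
Since $P\perp R$, we have $|P\cdot m'|^2+|R\wedge m'|^2\le C\vartheta\varepsilon_k$. Moreover, $\langle\hat\theta-\theta\rangle_Q\to0$, so $g$ and $\kappa_{<k}$ contribute only through their oscillations. Lemma 3.1, (4.2) and (4.7) now yield
$$\varepsilon_k\langle(\psi'-\psi)b'\rangle_Q\le-c_0\Delta+\langle\kappa_{>k}(\hat b-b)\rangle_Q+\varepsilon_k\langle\psi'\hat b-\psi b\rangle_Q+C\vartheta\varepsilon_k+o(1).\tag{4.9}$$

The fields $\Psi$ in the definition of $T_Q$ are orthogonal to gradients. As $\hat b\,m'$ is a gradient, $|\langle\kappa_{>k}\hat b\rangle_Q|\le CT_Q$. As $E$ is a gradient,
$$|\langle b\,\Psi\cdot R\rangle_Q|=|\langle\Psi\cdot(bR-E)\rangle_Q|\le\Delta^{1/2}\langle|\Psi|^2\rangle_Q^{1/2}.$$
With $|R|\ge c$, this gives $|\langle\kappa_{>k}b\rangle_Q|\le c_0\Delta+CT_Q$.

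Next, $\psi$ and $\psi'$ have mean $o(1)$ on $Q$ and oscillation $o(1)$ on the cubes of $\mathcal Q_{k+1}$. Therefore
$$|\langle\psi b\rangle_Q|\le C\sqrt\vartheta+o(1),\qquad|\langle(\psi'-\psi)b'\rangle_Q|\le Cv_Q(\omega')^{1/2}+o(1).$$
Finally,
$$\langle\psi'\hat b\rangle_Q\to-\tfrac{s_0}2\big(u_i^{-1}-u_{i'}^{-1}\big)\langle\chi_Q\rangle_Q\le-c .$$
Inserting these bounds into (4.9) and dividing by $\varepsilon_k$, we find $Cv_Q(\omega')^{1/2}\ge c-C\sqrt\vartheta-o(1)$. This proves (4.8) for small $\vartheta$.

*Step 4: Summation.* Let $V_k$ be the average of $\mathbb E\,v_Q$ over $Q\in\mathcal Q_k$. The increments of the piecewise means are orthogonal in $L^2(B)$, so
$$\sum_{k=k_0}^KV_k\le\mathbb E\langle|X|^2\rangle_B\le C.\tag{4.10}$$

Suppose that $V_k\le\vartheta\varepsilon_k/8$, and choose $Q\in\mathcal Q_k$ uniformly at random. By (4.4), condition (3.1) fails with probability at most $\frac14$. By (4.5), condition (4.7) fails with probability at most $\frac18+C\vartheta+C\varepsilon_K/\vartheta\le\frac14$. So $Q$ is good with probability at least $\frac12$.

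Now draw $m'$ uniformly and independently. Then $\omega'$ has the same law as $\omega$, and (4.6) and (4.8) give $V_k\ge c_1\vartheta\varepsilon_k/4$. Thus $V_k\ge c\vartheta\varepsilon_k$ in either case. By (4.10), $c\vartheta\Lambda\le C$, which is false for large $\Lambda$. ∎

### 4.2 Parallel gradients and the planar case

In the remaining cases, a wave is cheap as soon as its direction is almost orthogonal to $P$. This is a single condition, and a deterministic perturbation on one scale suffices.

**Proposition 4.2.** *Let $N\in\{2,3\}$ and $g\in\mathcal R$. For all data satisfying (A2), the mixed set of every minimizer of (2.3) has measure zero.*

*Proof.* Suppose that this fails for $X^*\in\mathcal X_M(g)$. Let $X^0$ be the value at an $L^2$-Lebesgue point in the mixed set at which Proposition 2.2 holds. The vector $P^0$ associated with $X^0$ by (3.2) is nonzero, since $\lambda\xi^0+\eta^0\ne0$. Put $t^0=P^0/|P^0|$ and fix a unit vector $e\perp t^0$.

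We choose $\delta>0$ small and then $\beta>0$ small; the constants below depend on neither. For the integers $|l|\le1/\beta$, let $m_l$ be the unit vector in the direction $e+l\beta t^0$. Set
$$\kappa_n(x)=\beta^2\sum_l\sin(n\,m_l\cdot x),\qquad\text{so that }|\kappa_n|\le3\beta .$$
By density of $\mathcal R$, there are $g^n\in\mathcal R$ with $\|g_i^n-g_i-\kappa_nu_i\|_\infty\le\beta/n$ for all $i$.

Fix a cube $B$ with $\langle|X^*-X^0|^2\rangle_B\le\delta^2/4$. For small $\beta$, (2.4) provides $X_n\in\mathcal X_M(g^n)$ with $\langle|X_n-X^0|^2\rangle_B\le\delta^2$ for all $n$. We pass to subsequences without further notice and assume $X_n\rightharpoonup X$. Subdividing $B$ finely and using Markov's inequality, we find a cube $Q$ such that
$$\langle|X_n-X^0|^2\rangle_Q\le4\delta^2,\qquad\langle|X-\bar X|^2\rangle_Q+|Q|^{1-2/p}+\operatorname{osc}_Qg\le\beta^3.\tag{4.11}$$

We use the notation of Lemma 3.1 and put $\Delta=\lim\Delta_n$. For small $\delta$, we have $|P|\ge c$ and $|P/|P|-t^0|\le\frac14$. The affine function $l\mapsto P\cdot(e+l\beta t^0)$ then vanishes at a real $l_0$ with $|l_0\beta|\le\frac13$, and
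$$c\beta|l-l_0|\le|P\cdot m_l|\le C\beta|l-l_0|.\tag{4.12}$$
Let $m$ be the direction whose index is nearest to $l_0$. Then $|P\cdot m|\le C\beta$, and we claim that
$$|R\wedge m|^2\le C(\beta^2+\Delta).\tag{4.13}$$

For $N=2$, this follows from $R\perp P$. For $N=3$, the mixed set of $S_n$ covers at least half of $Q$ by (4.11). Since $g^n\in\mathcal R$, Propositions 4.1 and 2.2 show that the matrix with columns $q_n,E_n$ has rank at most one on this set. The matrix with the orthogonal columns $a_nP,b_nR$ has distance $\min\{a_n|P|,b_n|R|\}\ge c|R|$ from the set of such matrices. Hence $\Delta\ge c|R|^2$, which proves (4.13).

Now compare $S_n$ with the design of Lemma 3.1 for the wave number $n$, the direction $m$ and the amplitude $-s$, where $0<s\le s_0$. The $m_l$ are pairwise non-parallel, so
$$\langle\kappa_n\hat a_n\rangle_Q\to-\tfrac s2(u_{i'}-u_i)\beta^2 .$$
Let $\alpha_l=\lim\langle a_n\sin(n\,m_l\cdot x)\rangle_Q$. Minimality of $S_n$, together with (4.11) and (4.13), gives
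$$c_0\Delta+\tfrac s2(u_{i'}-u_i)\beta^2\le Cs^2(\beta^2+\Delta)+C\beta^3+\beta^2\sum_l|\alpha_l|.\tag{4.14}$$

It remains to estimate the last sum. By (4.11), $|\alpha_l|\le C\delta$. Since $\nabla\cdot q_n$ is bounded in $L^2$, integration by parts against a cutoff shows that $\langle q_n\cdot m_l\sin(n\,m_l\cdot x)\rangle_Q\to0$. Therefore
$$(P\cdot m_l)\alpha_l=\lim\big\langle(a_nP-q_n)\cdot m_l\sin(n\,m_l\cdot x)\big\rangle_Q .$$
The fields $\sqrt2\,m_l\sin(n\,m_l\cdot x)$ are asymptotically orthonormal, so Bessel's inequality gives $\sum_l(P\cdot m_l)^2\alpha_l^2\le\Delta$. We split the sum at $|l-l_0|=\delta^{-1/2}$, and use (4.12) and the Cauchy–Schwarz inequality for the distant indices:
$$\beta^2\sum_l|\alpha_l|\le C\sqrt\delta\,\beta^2+C\delta^{1/4}\beta\sqrt\Delta\le C\sqrt\delta\,\beta^2+\tfrac{c_0}2\Delta .$$

Fix $s$, independently of $\delta$ and $\beta$, so small that the factor $Cs^2$ in (4.14) is at most $\min\{c_0/2,\ s(u_{i'}-u_i)/4\}$. Then (4.14) implies $s\le C(\sqrt\delta+\beta)$, which is false for small $\delta$ and $\beta$. ∎

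We thus arrive at the main result.

**Theorem 4.3.** *Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain, and let $0<u_1<\dots<u_d$. There is a residual set $\mathcal R\subset\mathcal P$ such that the following holds for every $g\in\mathcal R$ and all $f,j$ satisfying (A2).*

1. *Problem (1.1) has a solution.*
2. *Every solution satisfies $u(x)\in\{u_1,\dots,u_d\}$ almost everywhere.*
3. *Problems (1.1) and (2.3) have the same minimal value and the same minimizers.*

*For every $\alpha>0$, the set $\mathcal R$ contains prices arbitrarily close to $g_i=\frac\alpha2u_i^2$ for which $\mathcal G$ is convex.*

*Proof.* By Propositions 2.1 and 4.2, problem (2.3) has minimizers, and each has the form $(\theta(u),uI)$ with $u\in\{u_1,\dots,u_d\}$ almost everywhere. Since (2.3) contains (1.1), the three claims follow. The prices $\frac\alpha2u_i^2$ belong to $\mathcal P$, and their slopes $\frac\alpha2(u_i+u_{i+1})$ are strictly increasing. Both conditions are open, and $\mathcal R$ is dense. ∎

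### 4.3 Removing the regularization

For $\rho>0$, let $G_\rho u$ be the average of $u$ over balls of radius $\rho$, with $u$ extended by $u_1$, and let $G_0u=u$. In [11], the functional
$$J^{\rho,\gamma}(u)=j(y_{(G_\rho u)I}[f])+\mathcal G(u)+\tfrac\gamma2\|u\|_{L^2}^2$$
is minimized over $U$. It is noted there that the weak limit and the homogenized limit of the solutions may differ as $\rho\to0$. For generic prices, they coincide.

**Corollary 4.4.** *Let $g\in\mathcal R$, let (A2) hold, and let $\rho_n,\gamma_n\ge0$ tend to zero. Suppose that $u^n\in U$ and $J^{\rho_n,\gamma_n}(u^n)-\inf_UJ^{\rho_n,\gamma_n}\to0$. Then, along a subsequence, $u^n$ and $G_{\rho_n}u^n$ converge strongly in $L^2(\Omega)$ to the same solution of (1.1). In particular, every minimizing sequence for (1.1) is relatively compact in $L^2(\Omega)$.*

*Proof.* Extend $\theta(u^n)$ by $e_1$. The pairs $(G_{\rho_n}\theta(u^n),(G_{\rho_n}u^n)I)$ are designs, and a subsequence converges to some $S=(\theta,A)$. Then also $\theta(u^n)\rightharpoonup\theta$, so $J^{\rho_n,\gamma_n}(u^n)\to J_{g,D}(S)$.

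If $\bar u$ solves (1.1), then $G_{\rho_n}\bar u\to\bar u$ almost everywhere, and $J^{\rho_n,\gamma_n}(\bar u)$ tends to the minimal value of (2.3). Hence $S$ is a minimizer, and $|\theta|=1$ almost everywhere by Theorem 4.3. Since $|\theta(u^n)|\le1$, the convergence of $\theta(u^n)$ is strong. The claim follows from $u^n=a(\theta(u^n))$. ∎

## 5 An example with smooth prices

Some irregularity of the prices is necessary. In particular, the constant prices of [11] do not belong to $\mathcal R$.

**Proposition 5.1.** *Let $g\in\mathcal P$ be such that $\tilde g(x,\cdot)$ is convex for all $x$ and $g_2-g_1$ is $C^\infty$ on a nonempty open subset of $\Omega$. Then there are $f,z\in C_c^\infty(\Omega)$ for which (1.1) with $j(y)=\frac12\|y-z\|^2_{L^2}$ has a unique solution, and this solution takes values in $(u_1,u_2)$ on a nonempty open set.*

*Proof.* Let $c=(g_2-g_1)/(u_2-u_1)>0$ be smooth near $x_0$. By the method of characteristics, $|\nabla\varphi|^2=c$ has a smooth local solution with $\varphi(x_0)=0$. Complete it to local coordinates $\Phi=(\varphi,x')$ with $\Phi(x_0)=0$, where $x'$ is constant along the gradient lines of $\varphi$. After multiplying $x'$ by a small factor, the operator norm of $D\Phi$ is at most $\sqrt c$.

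Let $Z$ be a smooth $1$-Lipschitz function with small compact support that equals the first coordinate near the origin. Then $\bar y=Z\circ\Phi\in C_c^\infty(\Omega)$ satisfies $|\nabla\bar y|^2\le c$, with equality near $x_0$. Choose a smooth $\bar u\not\equiv u_1$ with values in $[u_1,u_2)$ such that $\bar u=u_1$ wherever $|\nabla\bar y|^2<c$. Set $f=-\nabla\cdot(\bar u\nabla\bar y)$ and $z=\bar y-f$.

Let $u\in U$ have the state $y$. Dirichlet's principle gives $(f,y-\bar y)\ge\int_\Omega(\bar u-u)|\nabla\bar y|^2$, and convexity gives $\mathcal G(u)-\mathcal G(\bar u)\ge\int_\Omega c(u-\bar u)$. Hence
$$j(y)+\mathcal G(u)-j(\bar y)-\mathcal G(\bar u)\ge\int_\Omega(c-|\nabla\bar y|^2)(u-\bar u)+\tfrac12\|y-\bar y\|_{L^2}^2\ge0 .$$
So $\bar u$ is a solution.

If $u$ is another one, then $y=\bar y$, and $u=\bar u$ wherever $|\nabla\bar y|^2<c$. Thus $\nabla\cdot((u-\bar u)\nabla\bar y)=0$. As $\nabla\bar y$ is smooth, $|u-\bar u|$ satisfies the same transport equation. Testing it with $\bar y$ gives $\int_\Omega|u-\bar u||\nabla\bar y|^2=0$, and so $u=\bar u$. ∎

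## 6 Conclusion

In two and three dimensions, a convex pointwise penalty can be exact for multi-material diffusion problems with one state equation, for all square integrable sources and all objectives with Lipschitz derivative on $L^2$ at once. An arbitrarily small continuous change of the multi-bang prices achieves this, and the smoothing of the coefficient can then be removed with strong convergence along subsequences.

The result concerns global minimizers, and it provides neither an explicit price nor regularity of the interfaces. It would be of interest to determine how regular an exact price can be, given that Proposition 5.1 excludes smooth ones. Several state equations and dimensions $N\ge4$ also remain open. For $N\geq4$, the probability of alignment in Section 4.1 is of order $\varepsilon_k^{(N-1)/2}$, which is summable for our amplitudes, so the present argument stops at $N=3$.
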